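\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{A Route Consolidation Theorem for Fresh Unicast\\ Cache Updating in Arbitrary Network Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ files that change according to Poisson processes. Each file is delivered to one user through a cache network of arbitrary topology. Links forward files according to independent stationary renewal processes whose waiting times are new better than used, which includes Poisson updating and unsynchronized periodic updating. We show that the update rates of a file can always be divided, by time sharing, into single-route allocations, each of which gives at least the binary freshness of the whole network. The gain is strict if the file had more than one route. Consequently, under any $m$ constraints on average update rates and storage, time sharing among single routes is exactly optimal, and at most $m$ files need to time share. For Poisson links, we compute this optimum within $\epsilon$ in time polynomial in the input size and $1/\epsilon$. We also obtain a policy with fixed rates and at most one route per file whose total freshness is within $m+\epsilon$ of the optimum, for any number of files. For general constraints, no polynomial-time method improves the order of this gap unless $\mathrm{P}=\mathrm{NP}$.
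\end{abstract}

\section{Introduction}
A cached copy of a changing file is useful only if it is refreshed often enough, and the number of refreshes that a network can carry is limited. The resulting allocation problem has been studied with the age of information \cite{YatesSurvey,Yates17}, the version age \cite{YatesGossip}, and binary freshness, which is the fraction of time that a copy agrees with the source \cite{Cho03}. When several routes lead to the user, a basic question is whether a file should use more than one of them. Splitting makes each route slower, but it lets the user benefit from whichever route happens to deliver first.

The closest works to this paper are \cite{BU21,BU20,KBU21,BBU21}. In \cite{BU21}, Bastopcu and Ulukus find the binary freshness of a cascade of caches, compute locally optimal rates by alternating maximization, and propose arbitrarily connected networks as a direction for future work. Limited storage is studied in \cite{BU20}. Our starting point is \cite{KBU21}, where Kaswan, Bastopcu and Ulukus study $K$ parallel two-hop routes. They discover that merging two routes, by adding their rates hop by hop, increases freshness. They use this to turn a solution of an auxiliary single-cache problem into a policy that splits few files. Merging has no counterpart in a general network, where routes overlap, have different lengths, and draw on different resources. For such networks, \cite{BBU21} gives a recursion over subsets of nodes that evaluates the freshness of given rates. The recursion can have exponentially many terms, and it does not say how the rates should be chosen.

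Other related work includes \cite{Xie20}, where files are placed in relays with limited storage; \cite{KU23}, where age is analyzed with renewal updates on the links; and \cite{MM24}, where the age in a Poisson gossip network is identified with a first-passage percolation time. The closest mathematical precedent is the theorem of Lyons, Pemantle and Peres \cite{LPP99} that, with exponential link times, the mean passage time is at least the effective resistance. Binary freshness is the Laplace transform of the passage time, and a lower bound on the mean gives no upper bound on it.

In this paper, we show that the consolidation principle of \cite{KBU21} holds in every topology. We assume that each file changes as a Poisson process and has one user, and that the links update independently with new-better-than-used (NBU) waiting times. The main step is a bound on the Laplace transform of the passage time in terms of a traffic equilibrium on the same network. The bound of \cite{LPP99} is its limit for slowly changing files. The equilibrium divides the given rates among single routes, and every one of these routes attains the bound (Theorem~\ref{thm:main}). It follows that single routes are exactly optimal under one rate budget, and under any number $m$ of constraints if time sharing is allowed (Theorem~\ref{thm:structure}). For Poisson links, we then solve the joint placement, routing and rate allocation problem in polynomial time, within $\epsilon$ with time sharing and within $m+\epsilon$ without it (Theorem~\ref{thm:alg}). For general constraints, a gap of order $m$ is unavoidable unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}). Examples show that consolidation can fail for a file with several users or with a random rate of change.

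\section{System Model and Problem Formulation}\label{sect:model}
The network is a directed graph with $n$ nodes and no parallel links. Cycles are allowed. File $i\in\{1,\ldots,N\}$ has a source $s_i$, a user $d_i\neq s_i$ and a weight $w_i\in(0,1]$. New versions appear at $s_i$ as a Poisson process with rate $\lambda_i>0$.

Each link $e=(u,v)$ has an update pattern, which is a stationary renewal process whose inter-update time $Y_e>0$ has mean $1$. If file $i$ is given rate $r_{ie}$ on this link, then $u$ sends its copy of the file to $v$ at the epochs of this process run at speed $r_{ie}$. Transmissions are instantaneous, and $v$ keeps the newer of the two versions. All source and link processes are independent.

Let $\xi_e$ be the time from a fixed instant to the next epoch of the unit-rate pattern. It has density $\Pp(Y_e>x)$, $x\geq0$. In particular, $\xi_e>0$ almost surely, and $\Pp(\xi_e<\eta)>0$ for every $\eta>0$. Throughout the paper we assume that $\xi_e$ is NBU \cite{BP75}, that is,
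\begin{align}\label{nbu}
\Pp(\xi_e>x+z)\leq \Pp(\xi_e>x)\,\Pp(\xi_e>z),\quad x,z\geq 0.
\end{align}
This holds for the Poisson links of \cite{BU21,KBU21}, where $\xi_e$ is exponential, and for periodic links with a uniformly random phase, where $\xi_e$ is uniform. More generally, it holds whenever $Y_e$ has an increasing failure rate, since $\xi_e$ then has a log-concave density.

\subsection{Freshness of a File in a General Network}
In this subsection we fix a file and omit the index $i$. Let $r=(r_e)$ be its rate vector. A \emph{route of $r$} is a simple directed path from $s$ to $d$ on which all rates are positive. The freshness $F(r)$ is the steady-state probability that the user holds the current version, which is also the expected fraction of time that it does so.

For the links with $r_e>0$, let $X_e=\xi_e/r_e$ be independent. Let $\sigma_v$ be the distance from $s$ to $v$ when link $e$ has length $X_e$, and let $T=\sigma_d$. We say that $v$ is \emph{reached} at time $\sigma_v$. The next lemma is the binary freshness form of the percolation identity in \cite{MM24}.

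\begin{lemma}\label{lem:fpp}
The freshness at the user is $F(r)=\E[\ee^{-\lambda T}]$.
\end{lemma}

\begin{Proof}
At a given instant, the current version was generated $Z$ time units earlier, where $Z$ is exponential with rate $\lambda$. Take the generation instant as time $0$. The link processes are stationary and independent of the source, so after this shift they keep their law and are independent of $Z$.

Follow the spread of this version, and reveal the processes on the links leaving a node only when that node first receives it. The time of reception is determined by the processes revealed earlier. By independence and stationarity, the waits on the newly revealed links are independent of each other and of the past, and are distributed as $X_e$. This exploration is Dijkstra's algorithm with lengths $X_e$. Hence $F(r)=\Pp(T\leq Z)=\E[\ee^{-\lambda T}]$.
\end{Proof}

We call a rate vector \emph{single-route} if it is zero or its support is a route. With $\phi_e(z)=\E[\ee^{-z\xi_e}]$, a vector $x$ whose support is the route $P$ has
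\begin{align}\label{product}
F(x)=\prod_{e\in P}\phi_e(\lambda/x_e).
\end{align}
For Poisson links the factors are $x_e/(\lambda+x_e)$, as in \cite{BU21}.

\subsection{Static and Time-Sharing Policies}
There are $m$ resources with budgets $B_1,\ldots,B_m\geq0$. With rate vector $r$, file $i$ uses the amount
\begin{align}\label{usage}
c_{ji}(r)=\sum_e a_{jie}r_e+\sum_{v\in V(r)} b_{jiv}
\end{align}
of resource $j$. Here $V(r)$ is the set of nodes that receive the file at a positive rate and therefore store it, and all coefficients are nonnegative. This covers rate limits at links, transmitters and receivers, shared channels, unequal file sizes, and cache capacities. A \emph{static policy} gives each file one rate vector $r_i$, and the problem is
\begin{align}\label{problem}
F^*=\sup_{r_1,\ldots,r_N\geq 0}\ &\sum_{i=1}^N w_iF_i(r_i)\nonumber\\
\text{s.t.}\ \ &\sum_{i=1}^N c_{ji}(r_i)\leq B_j,\quad j=1,\ldots,m.
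\end{align}
The problem of \cite{KBU21} is the case of $K$ parallel relays with Poisson links, $w_i=1$ and $m=K+1$.

A \emph{time-sharing policy} gives each file finitely many rate vectors, called \emph{modes}, together with time fractions that sum to one. The freshness and the resource usage of the file are the corresponding averages over its modes. This describes a system that stays in each mode for a long time and meets its budgets on average. We denote the supremum of the total freshness over feasible time-sharing policies by $F_{ts}$. Clearly $F^*\leq F_{ts}$.

\section{Structure of the Optimal Policy}\label{sect:structure}
We first study one file whose rate vector $r$ has at least one route. Links with $r_e=0$ are removed.

Suppose that we use one route at a time, and use route $P$ for a fraction $\mu_P$ of the time. We call $P$ \emph{used} if $\mu_P>0$. Link $e$ is then needed for a fraction $J_e=\sum_{P\ni e}\mu_P$ of the time, so it can run at rate $r_e/J_e$ while it is needed. For a used route $P$, define
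\begin{align}\label{xP}
x^P_e=\begin{cases} r_e/J_e, & e\in P,\\ 0, & \text{otherwise.}\end{cases}
\end{align}
For $y\geq0$, let
\begin{align}
\ell_e(y)=-\log\E[\ee^{-\lambda yX_e}].
\end{align}
This function is continuous and strictly increasing, with $\ell_e(0)=0$. By \eqref{product},
\begin{align}\label{FxP}
F(x^P)=\exp\Big(-\sum_{e\in P}\ell_e(J_e)\Big).
\end{align}

Thus $\ell_e(J_e)$ acts as the delay of a road that carries traffic $J_e$. In the next lemma, we choose $\mu$ to be a Wardrop equilibrium for these delays, by the classical construction of \cite{BMW56}, and record the properties that we need.

\begin{lemma}\label{lem:eq}
There are a distribution $\mu$ on the routes of $r$ and a function $h$ from the nodes to $[0,1]$, with $h(d)=1$, such that:
\begin{enumerate}
\item[(i)] Every used route $P$ has $F(x^P)=h(s)$, and $h$ strictly increases along $P$.
\item[(ii)] If $e=(u,v)$ has $J_e>0$, then $h(u)=h(v)\,\E[\ee^{-\lambda J_eX_e}]$. If $J_e=0$, then $h(u)\geq h(v)$.
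\item[(iii)] For every $z\in[h(s),1)$,
\begin{align}\label{cut}
\sum_{e=(u,v)}J_e\,\one\{h(u)\leq z<h(v)\}=1.
\end{align}
\end{enumerate}
\end{lemma}

\begin{Proof}
Let $\mu$ minimize $\sum_e\int_0^{J_e}\ell_e(y)dy$ over the simplex of distributions on routes. The partial derivative with respect to $\mu_P$ is $\sum_{e\in P}\ell_e(J_e)$. Hence every used route is a shortest route for the lengths $\ell_e(J_e)$, since otherwise moving a little of its mass to a shortest route would lower the objective.

Let $D(v)\in[0,\infty]$ be the distance from $v$ to $d$ for these lengths, and put $h(v)=\ee^{-D(v)}$. A link with $J_e>0$ has positive length and lies on a shortest route, so $D(u)=\ell_e(J_e)+D(v)<\infty$. A link with $J_e=0$ has length zero, so $D(u)\leq D(v)$. Together with \eqref{FxP}, this gives (i) and (ii).

Along a used route, $h$ increases from $h(s)$ to $1$. The route therefore has exactly one link with $h(u)\leq z<h(v)$. Averaging over $\mu$ gives (iii).
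\end{Proof}

For Poisson links, $\lambda J_e=r_e(\ee^{\ell_e(J_e)}-1)$. This is the law of a forward-biased diode with saturation current $r_e$, and $-\log h(s)$ is the voltage needed to drive a current $\lambda$ from the source to the user.

Our aim is to show that $F(r)\leq h(s)$. The next lemma concerns a single link that is watched up to a cutoff time. It is the step that needs \eqref{nbu}.

\begin{lemma}\label{lem:link}
Let $X$ be a positive NBU random variable, let $0<y\leq1$, and put $\theta=\E[\ee^{-\lambda yX}]$. For every $z\in[0,\infty]$,
\begin{align}\label{link}
(1-\theta)\,\E[\ee^{-\lambda X}\one\{X\leq z\}]
\leq \theta\lambda y\,\E\!\int_0^{X\wedge z}\!\!\ee^{-\lambda t}dt,
\end{align}
where $X\wedge z=\min\{X,z\}$.
\end{lemma}

\begin{Proof}
Put $\beta=\lambda y$, $A=\E[\ee^{-\beta X}\one\{X\leq z\}]$ and $C=\ee^{-\beta z}\Pp(X>z)$, with $C=0$ if $z=\infty$. By the NBU property, given $X>z$, the residual $X-z$ is stochastically no larger than $X$. Hence $\theta\geq A+\theta C$, or equivalently $(1-\theta)A\leq\theta(1-A-C)$. Since $A+C=\E[\ee^{-\beta(X\wedge z)}]$, this reads
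\begin{align*}
(1-\theta)\,\E[\ee^{-\beta X}\one\{X\leq z\}]
\leq \theta\beta\,\E\!\int_0^{X\wedge z}\!\!\ee^{-\beta t}dt.
\end{align*}
For $y=1$ this is \eqref{link}. For $y<1$, replace $z$ by $z\wedge Z'$, where $Z'$ is an independent exponential variable with rate $\lambda-\beta$, and average over $Z'$. This inserts a factor $\ee^{-(\lambda-\beta)X}$ in the expectation on the left and a factor $\ee^{-(\lambda-\beta)t}$ in the integral on the right, which gives \eqref{link}.
\end{Proof}

We can now prove the main result. The proof follows the largest value of $h$ among the nodes that hold the new version. Lemma~\ref{lem:link} bounds the expected progress due to link $e$ by a share $J_e$ of the loss due to discounting, and \eqref{cut} shows that these shares add up to at most one.

\begin{theorem}[Route consolidation]\label{thm:main}
Consider a file with a Poisson source and one user, in any network whose links are independent and satisfy \eqref{nbu}. For every rate vector $r$ that has a route, there is a distribution $\mu$ on the routes of $r$ such that the single-route vectors in \eqref{xP} satisfy
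\begin{align}
\textstyle\sum_{P:\,\mu_P>0}\mu_P\,x^P_e&\leq r_e &&\text{for every link } e,\label{avg}\\
F(x^P)&\geq F(r) &&\text{for every used route } P.\label{dom}
\end{align}
If $r$ has more than one route, then \eqref{dom} is strict.
\end{theorem}

\begin{Proof}
Take $\mu$ and $h$ from Lemma~\ref{lem:eq}. The left side of \eqref{avg} is $r_e$ if $J_e>0$, and $0$ otherwise. By Lemma~\ref{lem:fpp} and Lemma~\ref{lem:eq}(i), inequality \eqref{dom} says that $\E[\ee^{-\lambda T}]\leq h(s)$.

Define $M(t)=\max\{h(v):\sigma_v\leq t\}$. This is a nondecreasing right-continuous step function with $M(0)=h(s)$, and $M(t)=1$ for $t\geq T$. Writing $\Delta M(t)$ for its jumps and integrating by parts, we have
\begin{align}\label{parts}
\ee^{-\lambda T}=h(s)+\sum_{t>0}\ee^{-\lambda t}\Delta M(t)-\lambda\!\int_0^T\!\!\ee^{-\lambda t}M(t)dt.
\end{align}

First, we attach a time interval to each link $e=(u,v)$ with $J_e>0$. In the network with $e$ deleted, let $\rho_e\in[0,\infty]$ be the first time that a node $v'$ with $h(v')\geq h(v)$ is reached. Put
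\begin{align}
Z_e=(\rho_e-\sigma_u)^+,\qquad I_e=[\sigma_u,\ \sigma_u+(X_e\wedge Z_e)).
\end{align}
A shortest path to $u$ does not use $e$. Hence $(\sigma_u,Z_e)$ is a function of the other link times, and is independent of $X_e$. Also, deleting $e$ does not change the set of reached nodes before time $\sigma_u+X_e$. Therefore, for $0\leq t<\sigma_u+X_e$,
\begin{align}\label{delete}
M(t)<h(v)\iff t<\rho_e.
\end{align}
In particular, $t\in I_e$ implies $h(u)\leq M(t)<h(v)$, and thus $t<T$. If $t$ belongs to some $I_e$, we can apply \eqref{cut} with $z=M(t)$. This shows that, for all $t\geq0$,
\begin{align}\label{pointwise}
\sum_{e=(u,v):\,J_e>0}\!\!J_e\,h(u)\,\one\{t\in I_e\}\leq M(t)\,\one\{t<T\}.
\end{align}

Second, we charge every jump of $M$ to a link. If $M$ jumps at time $t$, then $M(t)=h(v)$ for a node $v$ that is reached at time $t=\sigma_u+X_e$ through some link $e=(u,v)$. Since $\sigma_u<t$, we have $h(u)\leq M(t-)<h(v)$. Thus $\Delta M(t)\leq h(v)-h(u)$, and $J_e>0$ by Lemma~\ref{lem:eq}(ii). As $M$ stays below $h(v)$ before time $t$, \eqref{delete} gives $\rho_e\geq t$, that is, $X_e\leq Z_e$. Different jumps are charged to different links. Hence the sum in \eqref{parts} is at most $\sum_{e:J_e>0}G_e$, where
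\begin{align}
G_e=(h(v)-h(u))\,\ee^{-\lambda(\sigma_u+X_e)}\,\one\{X_e\leq Z_e\}.
\end{align}

Third, we condition on $(\sigma_u,Z_e)$ and apply Lemma~\ref{lem:link} with $X=X_e$, $y=J_e$ and $z=Z_e$. By Lemma~\ref{lem:eq}(ii), $\theta=h(u)/h(v)$. Multiplying \eqref{link} by $h(v)\ee^{-\lambda\sigma_u}$ and taking expectations gives
\begin{align}
\E[G_e]\leq\lambda\,\E\!\int_0^\infty\!\ee^{-\lambda t}J_e\,h(u)\,\one\{t\in I_e\}\,dt.
\end{align}
Summing over $e$ and using \eqref{pointwise}, we get
\begin{align}\label{total}
\E\sum_{t>0}\ee^{-\lambda t}\Delta M(t)\leq\lambda\,\E\!\int_0^T\!\ee^{-\lambda t}M(t)dt\leq1.
\end{align}
Taking expectations in \eqref{parts} now proves \eqref{dom}.

Finally, suppose that $r$ has more than one route. There are two cases. In the first case, only one route $P$ is used, so $x^P$ agrees with $r$ on $P$. Another route $P'$ misses some link $f$ of $P$. For small $\eta>0$, with positive probability $X_f>\eta$ and $X_e<\eta/n$ for all $e\in P'$. On this event $T<\sum_{e\in P}X_e$, and the weak inequality always holds. Hence $F(r)>F(x^P)$. This contradicts \eqref{dom}, so the first case cannot occur.

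In the second case, at least two routes are used. Let two of them first separate at a node $u$, through the links $(u,v_1)$ and $(u,v_2)$, where $v_1\neq v_2$ and $h(v_1)\leq h(v_2)$. Since $d$ is the only node of a used route with $h=1$, we have $h(v_1)<1$. Since $h$ strictly increases along the second route and $h(u)<h(v_1)\leq h(v_2)$, that route does not contain $v_1$. Let $f=(u',v')$ be its link with $h(u')\leq h(v_1)<h(v')$, and let $Q$ be the part of the first route from $s$ to $v_1$.

For small $\eta>0$, with positive probability $X_e<\eta/n$ on $Q$ and $X_e>2\eta$ on all other links. On this event, for $\eta<t<2\eta$, the reached nodes are exactly those of $Q$, so $t<T$ and $M(t)=h(v_1)$. Moreover, $v_1$ is the only reached node with this value of $h$. As $u'\neq v_1$, either $h(u')<M(t)$, or $u'$ is not yet reached and $t\notin I_f$. In both situations $f$ contributes less than $J_fM(t)$ to \eqref{pointwise}, so \eqref{pointwise} is strict for these $t$. Then the first inequality in \eqref{total} is strict, and so is \eqref{dom}.
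\end{Proof}

As an aside, Theorem~\ref{thm:main} also covers the average age of information, which is $\E[T]$ by the argument of Lemma~\ref{lem:fpp}. By \eqref{FxP}, \eqref{dom} and Jensen's inequality, every used route satisfies $\sum_{e\in P}\ell_e(J_e)/\lambda\leq\E[T]$. Let $\lambda\to0$ along a sequence on which $\mu$ converges. NBU variables have finite means, so every route used by the limit has average age
\begin{align}
\sum_{e\in P}J_e\E[X_e]\leq\E[T].
\end{align}
Averaging over $P$ gives $\E[T]\geq\sum_eJ_e^2\E[X_e]$. For symmetric Poisson links, this and Thomson's principle give the resistance bound of \cite{LPP99}.

Next, we return to $N$ files. The counting argument in part (c) below is the Shapley--Folkman argument, familiar from separable nonconvex optimization \cite{AE76}.

\begin{theorem}\label{thm:structure}
In the model of Section~\ref{sect:model}, the following hold for every topology.
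\begin{enumerate}
\item[(a)] Suppose that only one resource $j$ has nonzero rate coefficients $a_{jie}$. Then any feasible static policy that gives some file more than one route is strictly improved by moving that file to a single route, with suitable rates.
\item[(b)] For any $m$, every feasible time-sharing policy can be replaced by a feasible one in which all modes are single-route and no file is less fresh.
\item[(c)] For any $m$, it can also be replaced by a feasible one in which all modes are single-route, the total freshness is no smaller, and at most $m$ files have more than one mode.
\end{enumerate}
\end{theorem}

\begin{Proof}
In Theorem~\ref{thm:main} we have $V(x^P)\subseteq V(r)$. Together with \eqref{avg}, this gives
\begin{align}\label{cost}
\textstyle\sum_{P:\,\mu_P>0}\mu_P\,c_{ji}(x^P)\leq c_{ji}(r),\quad j=1,\ldots,m.
\end{align}
For (a), some used route has $c_{ji}(x^P)\leq c_{ji}(r)$ for the one resource $j$ that involves rates. The other resources involve only storage, which does not increase. Replacing $r$ by $x^P$ is therefore feasible, and \eqref{dom} is strict.

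For (b), replace a mode $r$ with time fraction $\alpha$ by the modes $x^P$ with time fractions $\alpha\mu_P$, and use \eqref{dom} and \eqref{cost}. A mode with no route has freshness zero and is replaced by the zero vector.

For (c), fix the modes obtained in (b) and maximize the total freshness over the time fractions. This is a feasible and bounded linear program in nonnegative variables, with $N$ equalities and $m$ inequalities. An optimal vertex has at most $N+m$ positive fractions. Each file has at least one, so at most $m$ files have more than one.
\end{Proof}

Thus, with time sharing, the whole region of achievable freshness vectors is determined by the product formula \eqref{product}. The freshness of a multi-route allocation never has to be evaluated.

\section{Approximate Solution}\label{sect:approx}
There are still exponentially many routes, and the freshness \eqref{product} is not concave in the rates. We handle both difficulties by rounding the logarithm of each factor in \eqref{product}, as is done for constrained shortest paths \cite{Hassin92}. The problem then becomes a flow problem.

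\begin{theorem}\label{thm:alg}
In the model of Section~\ref{sect:model}, let the links be Poisson, and let all data and $\epsilon\in(0,1)$ be rational. In time polynomial in the input size and $1/\epsilon$, we can compute a feasible time-sharing policy with total freshness at least $F_{ts}-\epsilon$, and a feasible static policy with single-route vectors whose total freshness $F_{so}$ satisfies
\begin{align}\label{gap}
F_{so}\leq F^*\leq F_{ts}\leq F_{so}+m+\epsilon.
\end{align}
\end{theorem}

\begin{Proof}
Put $\gamma=1+\epsilon/(nN)$ and $L=n+\lceil\log_\gamma(N/\epsilon)\rceil$. For $k=1,\ldots,L$, define the rate $x_{iek}$ by
\begin{align}\label{grid}
\phi_e(\lambda_i/x_{iek})=\gamma^{-k},
\end{align}
which gives $x_{iek}=\lambda_i/(\gamma^k-1)$.

For file $i$, form an acyclic graph whose nodes are the pairs $(v,l)$, $0\leq l\leq L$. For each link $e=(u,v)$ with $u\neq d_i$ and each $k\geq1$ with $l+k\leq L$, include an arc from $(u,l)$ to $(v,l+k)$. One unit of flow on this arc uses $a_{jie}x_{iek}+b_{jiv}$ of resource $j$. File $i$ sends at most one unit of flow from $(s_i,0)$ to the nodes $(d_i,l)$, and earns $w_i\gamma^{-l}$ per unit that arrives at $(d_i,l)$. Let $F_{lp}$ be the largest total reward of all files subject to the $m$ budgets. This is a linear program of polynomial size.

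First, we show that $F_{lp}\geq F_{ts}-\epsilon$. By Theorem~\ref{thm:structure}(b), it suffices to compare with a feasible policy whose modes are single-route. Discard the modes with freshness below $\epsilon/N$. For any other mode $x$ of file $i$, with route $P$, put
\begin{align}
k_e=\lceil-\log_\gamma\phi_e(\lambda_i/x_e)\rceil\geq1,\quad e\in P.
\end{align}
Then $x_{iek_e}\leq x_e$ and $\sum_{e\in P}k_e\leq n-\log_\gamma F_i(x)\leq L$. The steps $k_e$ thus define a path in the acyclic graph that uses no more of any resource than $x$ does. Its reward is at least $w_iF_i(x)\gamma^{-n}\geq w_iF_i(x)-\epsilon/N$. Sending the time fraction of each mode along its path gives a feasible flow that loses at most $\epsilon/N$ per file.

Second, we extract a policy. Decompose an optimal flow into polynomially many paths. Each path projects to a walk from $s_i$ to $d_i$, with a rate on each step. Erasing the cycles of the walk leaves a single-route vector. It uses no more of any resource than the path, and by \eqref{product} its weighted freshness is at least the reward of the path. Use the path flows as time fractions, and give any remaining time to the zero vector. This is a feasible time-sharing policy with total freshness at least $F_{lp}$.

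Finally, compute an optimal vertex as in Theorem~\ref{thm:structure}(c), and set the rates of the files with more than one mode to zero. The resulting policy is static and feasible. There are at most $m$ such files and $w_iF_i\leq1$, so $F_{so}\geq F_{lp}-m\geq F_{ts}-m-\epsilon$.
\end{Proof}

Poisson links were used only to solve \eqref{grid} explicitly. For any other patterns satisfying \eqref{nbu}, a linear program of the same dimensions, with coefficients given by \eqref{grid}, has the same guarantees.

The gap in \eqref{gap} depends on neither the number of files nor the number of routes. On the network of \cite{KBU21} it is $K+1+\epsilon$. The smaller bound $0.5(K-1)$ given there is measured from a global optimum of the auxiliary single-cache problem, for which \cite{BU21} provides a local method. The guarantee \eqref{gap} needs no such input.

In the next theorem, we show that, for general constraints of the form \eqref{usage}, no efficient method achieves a gap of smaller order.

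\begin{theorem}\label{thm:hard}
There is a constant $\kappa_0>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a feasible static policy with total freshness at least $F^*-\kappa_0m$. This holds even for Poisson links, identical files with a common source and user, and constraints that each limit the total rate on a pair of links.
\end{theorem}

\begin{Proof}
Let $H$ be a cubic graph with $\nu$ vertices and independence number $\alpha(H)$. Maximum independent set is APX-hard on cubic graphs \cite{AK00}, and $\alpha(H)\geq\nu/4$. Hence there is $\kappa>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds an independent set of size at least $\alpha(H)-\kappa\nu$. Fix positive integers $q$ and $\lambda$ with $2^{-q}\leq\kappa/3$ and $3q/\lambda\leq\kappa/3$, and put $\kappa_0=2\kappa/(9q\lambda^{3q})$.

Join $s$ to $d$ by internally disjoint paths $P_z$ of $3q$ links, one for each vertex $z$ of $H$. There are $\nu$ files, each with weight $1$ and rate of change $\lambda$. Write $y_e=\sum_ir_{ie}$. Divide $P_z$ into three blocks of $q$ links, one for each edge at $z$. For each edge of $H$, match its two blocks link by link, and require $y_e+y_{e'}\leq1$ for each matched pair. Then $m=3q\nu/2$.

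Giving each vertex of a maximum independent set its own file, with rate $1$ along its path, shows that
\begin{align}\label{hardlow}
F^*\geq\alpha(H)(1+\lambda)^{-3q}\geq\lambda^{-3q}\,\alpha(H)(1-3q/\lambda).
\end{align}
Given any feasible static policy, put $\pi_z=\prod_{e\in P_z}y_e\leq1$ and $S=\{z:\pi_z>2^{-q}\}$. Adjacent vertices satisfy $\pi_z\pi_{z'}\leq4^{-q}$, so $S$ is independent. By Lemma~\ref{lem:fpp}, the freshness of a file is at most the sum of the freshness values of its routes. Therefore
\begin{align}\label{hardup}
\sum_iF_i(r_i)&\leq\sum_z\sum_i\prod_{e\in P_z}\frac{r_{ie}}{\lambda}
\leq\lambda^{-3q}\sum_z\pi_z\nonumber\\
&\leq\lambda^{-3q}\big(|S|+2^{-q}\nu\big).
\end{align}
If the policy is within $\kappa_0m$ of $F^*$, then \eqref{hardlow} and \eqref{hardup} give
\begin{align*}
|S|\geq\alpha(H)-\frac{3q\nu}{\lambda}-2^{-q}\nu-\kappa_0m\lambda^{3q}\geq\alpha(H)-\kappa\nu.
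\end{align*}
The instance and the set $S$ are computed in polynomial time, which proves the claim.
\end{Proof}

\section{Numerical Results}\label{sect:num}
We work out three small examples with Poisson links. The first illustrates Theorem~\ref{thm:main}, and the other two show its limits.

First, consider two relays, $1$ and $2$, with a cross link from $2$ to $1$. Let $\lambda=3$, $r_{s1}=r_{2d}=1$, $r_{s2}=r_{1d}=4$ and $r_{21}=3$. Suppose that both relays, only relay $1$, or only relay $2$ hold the new version. Conditioning on the next event, it reaches the user before the file changes with probability $5/8$, $13/22$ or $7/16$, respectively. Hence
\begin{align}
F(r)=\frac{13/22+4\cdot7/16}{8}=\frac{103}{352}\approx0.293.
\end{align}
The equilibrium gives each of the three routes one third of the time. The vectors \eqref{xP} have rates $(3,6)$ on $s\to1\to d$, rates $(6,3)$ on $s\to2\to d$, and rates $(6,9,6)$ on $s\to2\to1\to d$. Each has freshness $1/3$, and their average is exactly $r$. Consolidation raises the freshness by about $14\%$ without changing the average load of any link.

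Second, consider a direct link that costs $1$ per unit rate, in parallel with a two-hop route whose links cost $1/(2R)$ per unit rate, under a total budget of $1$. Let $\lambda$ be drawn after the static rates are chosen, with $\lambda=\sqrt R$ with probability $R^{-3}$ and $\lambda=R^3$ otherwise. The best single-route vectors have rate $1$ on the direct link or rates $(R,R)$ on the other route. By \eqref{product}, each has expected freshness $(1+o(1))R^{-3}$ as $R\to\infty$. If the budget is divided equally, the two-hop route alone contributes $(1-o(1))R^{-3}$ from the small value of $\lambda$, and the direct link alone contributes $(1/2-o(1))R^{-3}$ from the large value. Splitting is therefore better for large $R$. This shows that the choice of route in Theorem~\ref{thm:structure}(a) must depend on $\lambda$. A comparison that holds for all $\lambda$ at once, such as the merging argument of \cite{KBU21}, is not available in general networks.

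Third, consider one file with $\lambda=1$ and three users. The source feeds three caches at a total rate of $3$, and each user is attached to a different pair of caches by links with unlimited rates. With rate $1$ to each cache, the total freshness approaches $3\cdot2/3=2$. If each user listens to only one cache, the total is at most $3/2$ when the three users choose different caches. Otherwise, it is at most
\begin{align}
\max_{0\leq x\leq3}\ \frac{2x}{1+x}+\frac{3-x}{4-x}=3-\frac{(1+\sqrt2)^2}{5}\approx1.83.
\end{align}
Thus, several routes per user can be strictly better than every distribution tree when users share the updates of a file. By Theorem~\ref{thm:structure}(a), a file with one user has no such gain under a single rate budget.

\end{document}
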